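\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Le}[Th]{Lemma}
\theoremstyle{remark}
\newtheorem{Ob}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\pr}{\operatorname{pr}_2}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Orb}{\mathcal{O}}

\title[The holonomy criterion for rolling on $\R^{n,\nu}$]{A short proof of the holonomy criterion for rolling a complete pseudo-Riemannian manifold on $\R^{n,\nu}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be a connected, space- and time-oriented pseudo-Riemannian manifold of index $\nu$ and dimension $n+\nu\geq2$, rolling on $\R^{n,\nu}$ without slipping or twisting. For development complete Lorentzian $M$, Bobadilla Osses and Godoy Molina showed that complete controllability forces the holonomy group to be $SO_0(n,1)$, and proved the converse when the holonomy of the rolling distribution contains a nontrivial translation. We give a short proof of their theorem which is valid in every index and does not use completeness. We then remove the translation hypothesis for geodesically complete $M$: in that case the system is completely controllable if and only if the holonomy group of $M$ is $SO_0(n,\nu)$.
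\end{abstract}

\maketitle

\section{Introduction}

Two manifolds rolling on each other without slipping or twisting form a basic example of a nonholonomic control system. The first question about such a system is whether it is completely controllable, meaning that any two states are joined by a rolling motion. We refer to \cite{AS} for rolling surfaces, and to \cite{MS} for the formulation of the problem with indefinite metrics.

When one of the manifolds is flat space, this is a question about holonomy. Chitour and Kokkonen \cite{CK} proved that the rolling of a complete, connected, oriented Riemannian manifold on $\R^n$ is completely controllable exactly when its holonomy group is $SO(n)$. Their proof rests on the classical theory of affine holonomy, see \cite{SG}, \cite[Chapter IV, \S7]{KN} and, more recently, \cite{DOV}. In outline, a group of Euclidean motions with linear part $SO(n)$ either contains all translations or fixes a point, and a fixed point forces a complete manifold to be flat.

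Bobadilla Osses and Godoy Molina \cite[Theorem 4.1]{BG} treated development complete Lorentzian manifolds. They showed that controllability implies that the holonomy group is $SO_0(n,1)$, and that the converse holds if the holonomy of the rolling distribution contains a nontrivial translation. Their main step produces all translations from a given one, through a case analysis on the causal character of both the given and the desired vector. They leave three points open: the existence of a fixed point when there is no translation, the converse without the translation hypothesis (which their abstract announces), and the converse in higher index.

The aim of this article is to give a simpler proof of that theorem. Our manifolds are connected, space- and time-oriented, of dimension at least two and of any index. In dimension at least three, we replace the case analysis by one observation: the sum of two transversal hypersurfaces in a vector space has an interior point. Surfaces are covered by a short curvature argument. Two further computations, a trace and the second Bianchi identity, remove the translation hypothesis for geodesically complete manifolds and so settle the three points above. The overall plan is the classical one, and the precedents of each step are indicated where it is taken. No result of \cite{BG} or \cite{CK} is used in the proofs.

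Section \ref{sec:system} fixes notation and describes the rolling system. Section \ref{sec:action} studies the group of rigid motions that preserve an orbit. In Section \ref{sec:control} we prove the theorem of \cite{BG}, which needs only Lemmas \ref{le:orbit}--\ref{le:surface}, and then the equivalence. Section \ref{sec:ex} contains examples, one of which shows that completeness cannot be dropped from the equivalence.

\section{The pseudo-Riemannian rolling system}\label{sec:system}

\subsection{Notation}

Let $V=\R^{n,\nu}$, with scalar product $\langle\cdot,\cdot\rangle$ of index $\nu$ and dimension $m=n+\nu\geq2$. We write $SO_0(n,\nu)$ for the identity component of its group of linear isometries, and $SE_0(n,\nu)=V\rtimes SO_0(n,\nu)$. An element $B=(b,C)$ acts on $V$ by $By=Cy+b$, and $\pr(B)=C$ is its linear part. For $u,w\in V$, define $u\wedge w\in\so(n,\nu)$ by
\[
(u\wedge w)y=\langle u,y\rangle w-\langle w,y\rangle u .
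\]

Throughout, $M$ is a connected, second countable, space- and time-oriented pseudo-Riemannian manifold of dimension $m$ and index $\nu$. Its Levi-Civita connection is $\nabla$, its curvature is $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, and its holonomy group is $H$. Curves are absolutely continuous, and $P_s^t(\gamma)$ is parallel transport from $\gamma(s)$ to $\gamma(t)$.

The development of $\gamma\colon[0,1]\to M$ is the curve $t\mapsto\int_0^tP_s^0(\gamma)\dot\gamma(s)\,ds$ in $T_{\gamma(0)}M$. The manifold is \emph{development complete} if, for $x\in M$, every curve in $T_xM$ starting at $0$ is the development of a unique curve starting at $x$. The choice of $x$ is immaterial, as one sees by prefixing a fixed path. A curve with development $t\mapsto tX$ has parallel velocity, so development completeness implies geodesic completeness. See \cite{EM} for a comparison of such notions.

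We use two textbook facts about a principal connection over $M$ \cite[Chapter II, Theorems 4.2 and 8.1]{KN}.
\begin{enumerate}
\item[(H1)] Its holonomy group at $q$ is a Lie subgroup with countably many components.
\item[(H2)] The Lie algebra of this group is spanned by the values of the curvature form at the points joined to $q$ by horizontal curves (Ambrose--Singer).
\end{enumerate}
They are stated in \cite{KN} for piecewise smooth curves. Absolutely continuous horizontal curves reach no further points, because the connection reduces to the holonomy bundle \cite[Chapter II, Theorem 7.1]{KN}. In particular, $H$ is countable if $M$ is flat.

\subsection{State space and distribution}

The state space $Q$ consists of the triples $(x,y;A)$, where $x\in M$, $y\in V$, and $A\colon T_xM\to V$ is a linear isometry preserving both orientations. This is the convention under which $Q\to M$ has structure group $SE_0(n,\nu)$, as in \cite[Section 3]{BG}.

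A curve $(\gamma(t),y(t);A(t))$ in $Q$ is a \emph{rolling curve} if $\dot y=A\dot\gamma$ almost everywhere (no slip) and $A(t)$ takes parallel fields along $\gamma$ to constant vectors (no twist). These are the curves tangent to the rolling distribution $\mathcal D_R$, which has rank $m$. Given $\gamma$ and an initial state $(\gamma(0),y;A)$, there is exactly one rolling curve over $\gamma$, namely
\begin{equation}\label{eq:roll}
t\longmapsto\Big(\gamma(t),\ y+A\int_0^tP_s^0(\gamma)\dot\gamma(s)\,ds;\ AP_t^0(\gamma)\Big).
\end{equation}
Rolling curves can be reversed and concatenated, so they partition $Q$ into \emph{orbits}. The system is \emph{completely controllable} if there is only one orbit.

\section{Action of $SE_0(n,\nu)$ on the rolling problem}\label{sec:action}

The group $SE_0(n,\nu)$ acts on $Q$ by
\[
(b,C)\cdot(x,y;A)=(x,Cy+b;CA).
\]
The action is simply transitive on each fiber of $Q\to M$, and by \eqref{eq:roll} it takes rolling curves to rolling curves. Thus $\mathcal D_R$ is a principal connection. Fix any state $q=(x_0,y_0;A_0)$, let $\Orb$ be its orbit, and let
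\[
\mathcal H_q=\{B\in SE_0(n,\nu):B\cdot q\in\Orb\}
\]
be the holonomy group of $\mathcal D_R$ at $q$. We identify $T_{x_0}M$ with $V$ through $A_0$, so that $H\subset SO_0(n,\nu)$. The first lemma is the standard reduction used in \cite{CK,BG}.

\begin{Le}\label{le:orbit}
The group $\mathcal H_q$ is the stabilizer of $\Orb$, it acts transitively on each fiber of $\Orb\to M$, and $\pr(\mathcal H_q)=H$. The system is completely controllable if and only if $\mathcal H_q=SE_0(n,\nu)$.
\end{Le}

\begin{proof}
Each $B$ permutes the orbits, so it preserves $\Orb$ as soon as it takes one point of $\Orb$ into $\Orb$. This gives the first two claims. The states of $\Orb$ over $x_0$ are obtained from $q$ by rolling along loops, so $\pr(\mathcal H_q)=H$ by \eqref{eq:roll}. Since $M$ is connected, $\Orb$ meets every fiber, and the last claim follows.
\end{proof}

The next lemma is the main step. It applies to arbitrary subgroups.

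\begin{Le}\label{le:trans}
Let $m\geq3$, and let $G$ be a subgroup of $SE_0(n,\nu)$ with $\pr(G)=SO_0(n,\nu)$. If $G$ contains a nontrivial translation, then $G=SE_0(n,\nu)$.
\end{Le}

\begin{proof}
The additive group $T=\{v\in V:(v,\id)\in G\}$ is invariant under $SO_0(n,\nu)$, since conjugation by $(b,C)$ takes $(v,\id)$ to $(Cv,\id)$.

For every $v\neq0$, the tangent space $\so(n,\nu)v$ to the orbit of $v$ is the hyperplane $v^\perp$. Indeed, it lies in $v^\perp$ by skew-symmetry, and $(z\wedge u)v=u$ whenever $u\perp v$ and $\langle z,v\rangle=1$.

Take $0\neq v\in T$. Its orbit has dimension $m-1\geq2$, so it contains a vector $w$ not proportional to $v$. The smooth map
\[
SO_0(n,\nu)\times SO_0(n,\nu)\to V,\qquad (C,D)\mapsto Cv+Dw,
\]
takes values in $T$, and its differential at $(\id,\id)$ has image $v^\perp+w^\perp=V$. Hence $T$ has an interior point. It is therefore an open subgroup of $V$, so $T=V$ and $G=SE_0(n,\nu)$.
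\end{proof}

Sums of two points of an orbit also occur in \cite[Theorem 3.2]{BG}; it is transversality that makes the causal character irrelevant. For $\R^{3,1}$, the fact that $T=V$ amounts to the known maximality of the Lorentz group in the Poincar\'e group, see \cite{Gi}.

Lemma \ref{le:trans} fails in $\R^{1,1}$, as the group $L\rtimes SO_0(1,1)$ with $L$ a null line shows. For surfaces we use instead that rotations about different centers generate translations, as in the well-known Riemannian case. From now on, elements of the Lie algebra of $SE_0(n,\nu)$ are viewed as affine vector fields on $V$.

\begin{Le}\label{le:surface}
If $m=2$ and $M$ is not flat, then $\mathcal H_q$ contains all translations.
\end{Le}

\begin{proof}
In a local oriented orthonormal frame, with coframe $\theta$ and connection form $\omega$, a state is an element $B=(y,A)$ of $SE_0(n,\nu)$, and the rolling equations read $B^{-1}\dot B=(\theta(\dot\gamma),\omega(\dot\gamma))$. The form $(\theta,\omega)$ has curvature $(d\theta+\omega\wedge\theta,\,d\omega+\omega\wedge\omega)=(0,R)$. Conjugating by $B$, we see that the curvature of $\mathcal D_R$ at $(x,y;A)$ is, up to sign, the vector field
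\[
z\mapsto AR(X,Y)A^{-1}(z-y).
\]
If $R_x\neq0$ and $X,Y$ are independent, this is a nonzero multiple of $z\mapsto J(z-y)$, where $J$ is a fixed generator of the one-dimensional algebra $\so(n,\nu)$.

Choose $(x,y;A)\in\Orb$ with $R_x\neq0$. Rolling along the geodesic with small initial velocity $U$ keeps $R\neq0$ and moves $y$ to $y+AU$. By (H2), the Lie algebra of $\mathcal H_q$ contains $z\mapsto J(z-y-AU)$ for all small $U$. Taking differences, it contains the constant fields $JAU$. These span $V$, because $J$ is invertible.
\end{proof}

The last lemma of this section is needed only to remove the translation hypothesis. It answers the question raised after \cite[Theorem 3.2]{BG}. The averaging over a compact group used in the Riemannian case is replaced by a trace.

\begin{Le}\label{le:fixed}
Let $G$ be a Lie subgroup of $SE_0(n,\nu)$ with countably many components and $\pr(G)=SO_0(n,\nu)$. If $G$ contains no nontrivial translation, then $G$ fixes a point of $V$.
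\end{Le}

\begin{proof}
The map $\pr\colon G\to SO_0(n,\nu)$ is a bijective homomorphism of second countable Lie groups, so it induces an isomorphism of Lie algebras. Let $\xi_{u,w}$ be the unique field in the Lie algebra of $G$ with linear part $u\wedge w$. It is bilinear in $(u,w)$, and we put
\[
\varphi(y,u)=\operatorname{tr}\big(w\mapsto\xi_{u,w}(y)\big).
\]
From $\xi_{u,w}(y)=\xi_{u,w}(0)+\langle u,y\rangle w-\langle w,y\rangle u$ we obtain
\[
\varphi(y,u)=\varphi(0,u)+(m-1)\langle u,y\rangle .
\]
Hence there is exactly one $p\in V$ with $\varphi(p,\cdot)=0$.

Let $B=(b,C)\in G$. The field $B_*\xi_{u,w}$ lies in the Lie algebra of $G$ and has linear part $C(u\wedge w)C^{-1}=Cu\wedge Cw$. Thus $\xi_{Cu,Cw}(By)=C\xi_{u,w}(y)$, and taking traces gives $\varphi(By,Cu)=\varphi(y,u)$. So $\varphi(Bp,\cdot)=0$, that is, $Bp=p$.
\end{proof}

\begin{Ob}
This is the classical Casimir proof of Whitehead's first lemma, written out for the standard representation. The passage from missing translations to a parallel affine point is also used, for local Lorentzian metrics, in \cite[Appendix C.2]{Conf}.
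\end{Ob}

\section{Controllability of the rolling problem}\label{sec:control}

For $\nu=1$ and $M$ development complete, the following statement is \cite[Theorem 4.1]{BG}.

\begin{Th}\label{th:main}
Let $M$ be a connected, space- and time-oriented pseudo-Riemannian manifold of index $\nu$ and dimension $n+\nu\geq2$, rolling on $\R^{n,\nu}$, and let $q\in Q$.
\begin{enumerate}
\item[(i)] If the system is completely controllable, then $H=SO_0(n,\nu)$.
\item[(ii)] If $H=SO_0(n,\nu)$ and $\mathcal H_q$ contains a nontrivial translation, then the system is completely controllable. In dimension two the translation hypothesis can be omitted.
\end{enumerate}
\end{Th}

\begin{proof}
By Lemma \ref{le:orbit}, $\pr(\mathcal H_q)=H$, and controllability means $\mathcal H_q=SE_0(n,\nu)$. This gives (i). For $m\geq3$, part (ii) is Lemma \ref{le:trans} applied to $\mathcal H_q$. For $m=2$, the group $H=SO_0(n,\nu)$ is uncountable, so $M$ is not flat and Lemma \ref{le:surface} applies.
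\end{proof}

To remove the translation hypothesis in all dimensions, we must exclude the fixed point given by Lemma \ref{le:fixed}.

\begin{Pro}\label{pro:flat}
If $M$ is geodesically complete and $\mathcal H_q$ fixes a point $p\in V$, then $M$ is flat.
\end{Pro}

\begin{proof}
For $x\in M$, choose $(x,y;A)\in\Orb$ and set
\[
Z_x=A^{-1}(y-p).
\]
By Lemma \ref{le:orbit}, any other choice differs from this one by an element of $\mathcal H_q$. That element fixes $p$, so $Z_x$ is well defined. The field $Z$ is smooth, since rolling along the rays of a coordinate ball gives a smooth local section of $Q$ with values in $\Orb$. Along a rolling curve in $\Orb$ we have $A(t)Z_{\gamma(t)}=y(t)-p$. Differentiating, and using the no-twist and no-slip conditions, we get $A\nabla_{\dot\gamma}Z=\dot y=A\dot\gamma$. Therefore
\begin{equation}\label{eq:Z}
\nabla_XZ=X\qquad\text{for all }X.
\end{equation}

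It follows that $R(X,Y)Z=\nabla_XY-\nabla_YX-[X,Y]=0$, so $R(Z,Y)=0$ for all $Y$ by pair symmetry. Differentiating this identity with the help of \eqref{eq:Z} gives $(\nabla_XR)(Z,Y)=-R(X,Y)$. The second Bianchi identity now yields
\begin{equation}\label{eq:R}
(\nabla_ZR)(X,Y)=(\nabla_XR)(Z,Y)-(\nabla_YR)(Z,X)=-2R(X,Y).
\end{equation}

Fix $x\in M$, and let $\gamma\colon\R\to M$ be the geodesic with $\gamma(1)=x$ and $\dot\gamma(1)=Z_x$. By \eqref{eq:Z}, the field $Z-t\dot\gamma$ is parallel along $\gamma$. It vanishes at $t=1$, so $Z=t\dot\gamma$ along $\gamma$. By \eqref{eq:R},
\[
\nabla_{\dot\gamma}(t^2R)=2tR+t\nabla_ZR=0 .
\]
The parallel tensor $t^2R$ vanishes at $t=0$, hence also at $t=1$. Thus $R_x=0$.
\end{proof}

The passage from a fixed point to \eqref{eq:Z} is classical, as is the resulting flatness of complete Riemannian manifolds, see \cite[Chapter IV, \S7]{KN} and \cite{Ta}. Fields satisfying \eqref{eq:Z} are the Euler fields of cones, studied for indefinite metrics in \cite{ACGL}, and we claim no novelty for the flatness statement. The proof above is convenient here because it follows a single geodesic through each point, and so needs no Hopf--Rinow theorem.

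\begin{Th}\label{th:iff}
Let $M$ be as in Theorem \ref{th:main}, and assume that $M$ is geodesically complete (for instance, development complete). Then the rolling of $M$ on $\R^{n,\nu}$ is completely controllable if and only if $H=SO_0(n,\nu)$.
\end{Th}

\begin{proof}
By Theorem \ref{th:main}, it suffices to show that $\mathcal H_q$ contains a nontrivial translation when $H=SO_0(n,\nu)$. If it does not, then it fixes a point, by (H1) and Lemma \ref{le:fixed}. Then $M$ is flat by Proposition \ref{pro:flat}, so $H$ is countable, a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

Let $M$ be a connected component of one of the hyperquadrics
\[
\{p\in\R^{n+1,\nu}:\langle p,p\rangle=r^2\},\qquad\{p\in\R^{n,\nu+1}:\langle p,p\rangle=-r^2\},
\]
where $r>0$ and $n+\nu\geq2$. It is space- and time-orientable, geodesically complete, and of constant nonzero curvature \cite[Chapter 4]{ON}. By (H2) its holonomy group is $SO_0(n,\nu)$, so its rolling on $\R^{n,\nu}$ is completely controllable by Theorem \ref{th:iff}. In \cite[Section 5]{BG} the reasoning runs in the opposite direction, from a known controllability theorem to the holonomy.

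Finally, in every dimension at least three there is a Lorentzian manifold showing that completeness cannot be dropped from Theorem \ref{th:iff}.

\begin{Pro}
Let $n\geq2$, and let $M=(0,\infty)\times S^n$ carry the metric $-dr^2+r^2g_{S^n}$, where $g_{S^n}$ is the unit round metric. Then $H=SO_0(n,1)$, but the rolling of $M$ on $\R^{n,1}$ is not completely controllable.
\end{Pro}

\begin{proof}
The timelike field $Z=r\partial_r$ satisfies \eqref{eq:Z}. Hence the function $(x,y;A)\mapsto y-AZ_x$ is constant along rolling curves, and the system is not completely controllable.

For $X,Y\perp Z$, the warped product formulas \cite[Proposition 7.42]{ON} give $R(X,Y)=\pm2r^{-2}X\wedge Y$. So the holonomy algebra at $x$ contains the stabilizer of $Z_x$, which is a copy of $\so(n)$. By parallel transport from $\exp_xU$, it also contains the stabilizer of $Z_x+U$ for all small $U$. The two stabilizers differ if $U$ is not proportional to $Z_x$. Since $\so(n,1)/\so(n)\cong\R^n$ is an irreducible $\so(n)$-module, $\so(n)$ is a maximal subalgebra, and the holonomy algebra is $\so(n,1)$.
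\end{proof}

\end{document}
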